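\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,mathrsfs,amsthm,graphicx}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks
\def\V{\mathcal V}
\def\G{\mathcal G}
\def\T{\mathcal T}
\def\D{\mathcal D}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\F{\mathscr F}
\def\Q{\mathscr P}
\def\ve{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Decentralized Online Learning Over Random Time-Varying Graphs Without Persistence of Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a network can learn the parameter of a linear regression if its nodes transmit only their current estimates, over noisy links and random time-varying digraphs. For exogenous regressors, the condition is that the minimum eigenvalue of the accumulated information matrix diverges on every source component of the graph of recurrent links. No rate of divergence and no bound on the condition number is needed. Sufficiency is proved for a new recursive algorithm, in which each node projects the result of a consensus step onto a tube around its own ridge estimate, and widens its tubes according to the distance it has been moved. Necessity holds, under Gaussian noise, for every protocol, even with noiseless links and unlimited messages. Over bidirectional graphs the algorithm needs no prior knowledge of when the links are active. Over general digraphs it uses a deterministic schedule, which exists for every law of the graphs, and we show that no deterministic protocol transmitting only estimates can dispense with prior knowledge. For regressors generated by feedback, the method is strongly consistent under the cooperative Lai--Wei condition, with no exchange of covariance matrices. We also give convergence rates for arbitrarily slow growth of information, and a regret bound $\mathcal O_{\P}(\ln^3T)$ under persistent excitation.
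\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{}basic question about a learning problem is how little information suffices to solve it. For centralized linear regression the answer is classical. Let $S(k)$ be the information matrix accumulated up to instant $k$. If the regressors are exogenous and the noises are martingale differences with bounded variances, then least squares is strongly consistent as soon as $\lambda_{\min}(S(k))\to\infty$, by a theorem of Lai, Robbins and Wei \cite{LRW}. If the regressors depend on past noises, then $\ln\lambda_{\max}(S(k))=o(\lambda_{\min}(S(k)))$ suffices, and this cannot be weakened for least squares \cite{LW}.

In decentralized learning, each node observes only some directions of the parameter and must obtain the others from its neighbors, through links that are noisy and intermittent. Here the known conditions are much stronger. Kar \emph{et al.} \cite{KMR} analyzed consensus plus innovations algorithms for i.i.d. graphs and regression matrices. Kar and Moura \cite{KM} matched the consistency of the centralized estimator for gossip networks whose measurements fade at a common rate. Zhang and Zhang \cite{ZZ} treated Markovian switching, and Wang \emph{et al.} \cite{WLZ} replaced such statistical assumptions by a spatio-temporal persistence of excitation condition. Zhang, Li and Fu \cite{ZLF}, whose model is our starting point, weakened that condition to a sample path version and allowed additive and multiplicative communication noises. They require the divergence of a series whose terms are the minimum eigenvalues of gain-weighted information and Laplacian matrices over windows of fixed length. Conditions of persistence of excitation type are also used for time-varying digraphs in \cite{YI} and in continuous time in \cite{FCL}.

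Non-persistent excitation has been studied for noiseless links and a fixed undirected graph. Gan and Liu \cite{GL} proved consistency of a distributed stochastic gradient algorithm when the condition number of $S(k)$ grows at most like $(\ln\lambda_{\max}(S(k)))^{1/3}$. Xie, Zhang and Guo \cite{XZG} reached the Lai--Wei condition with a distributed least squares algorithm; see \cite{GL2} for recent work on models of growing dimension. In \cite{XZG} the nodes exchange information matrices, and the authors remark that exchanging estimates alone may not be enough.

This leaves open whether noisy exchange of estimates really requires more excitation than centralized processing. The difficulty is that an estimate does not show which of its directions are supported by data. The sender cannot settle this either, since at no finite time can it tell whether its information in a direction is bounded or diverges very slowly. In the first case its local estimate has a permanent error, and it must eventually yield to its neighbors. In the second case it may be the only informed node, and its neighbors must yield to it.

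We resolve this conflict by a self-tuning regularization. Each node confines its estimate to confidence tubes built from its own data, and inflates the tubes by a factor that grows with the accumulated projection distance. A node whose tubes exclude the true parameter can then do only a finite amount of harm. A node whose tubes contain it with a margin can inflate them further only by reducing the estimation error. The results are as follows.

\begin{itemize}
\item For exogenous regressors, all nodes learn the parameter if the information diverges on each source component of the graph of recurrent links (Theorem \ref{thm2}). Under Gaussian noise, no protocol succeeds otherwise (Theorem \ref{thm3}). If that graph is strongly connected, the condition is exactly the centralized one.
\item For bidirectional graphs, one algorithm works for all activation patterns. For general digraphs we use a schedule chosen from the law of the graphs, and we prove that deterministic protocols transmitting only estimates need some prior knowledge (Theorem \ref{thm3}).
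\item For regressors generated by feedback, the cooperative Lai--Wei condition suffices, although only noisy estimates are exchanged (Theorem \ref{thm4}).
\item Over conditionally balanced and jointly connected graphs, we obtain rates for arbitrarily slow information growth. They are within logarithmic factors of the centralized rate for well-conditioned designs (Theorem \ref{thm5}).
\end{itemize}

The method has several antecedents. Consensus followed by projection onto local sets is due to Nedi\'c \emph{et al.} \cite{NOP}, and noisy links were added in \cite{SN}. Farina \emph{et al.} \cite{FGG} used shrinking feasible sets for distributed estimation with known noise bounds. In these works the local sets are known to intersect, whereas ours may exclude the true parameter and be mutually inconsistent. Adapting an unknown disturbance bound is a device of robust adaptive control \cite{Feng}, \cite{PI}, and enlarging a constraint in response to violations recalls expanding truncations \cite{CZ}. Our passage from a cluster point to a limit follows a pattern familiar from unrestricted products of projections \cite{AA}. We also borrow local clocks from asynchronous stochastic approximation \cite{Borkar} and determinant doubling from \cite{APS}. The contrast between bidirectional and directed links parallels that found by Moreau \cite{Moreau} for consensus.

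Section II describes the model and the algorithm. Section III states the results, Section IV works out an example, and Section V concludes. All proofs are in the appendices.

Notation and symbols: $\|\cdot\|$: the Euclidean or spectral norm; $\|\cdot\|_\infty$: the maximum norm or its induced norm; $A\ge B$: $A-B$ is positive semi-definite; $A\succeq B$: $A-B$ is entrywise nonnegative; $\lambda_2(A)$: the second smallest eigenvalue of $A$; $S\wedge a$: the matrix obtained from a symmetric matrix $S$ by replacing each eigenvalue $\sigma$ with $\min\{\sigma,a\}$; $a_+=\max\{a,0\}$; $\mathbf 1$: the vector of ones; $\mathbf e_j$: the $j$-th coordinate vector; $\mathcal O_{\P}$: boundedness in probability. The constants $c,C>0$ may change from line to line.

\section{Decentralized Regression With Self-Tuning Regularization}

Node $i\in\V=\{1,\dots,N\}$ observes $H_i(k)\in\R^{n_i\times n}$ and
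\begin{equation}\label{model}
y_i(k)=H_i(k)x_0+v_i(k),\quad k\ge0,
\end{equation}
where $x_0\in\R^n$ is unknown. The network at instant $k$ is a random digraph $\G(k)$ without self-loops, with weights $w_{ij}(k)$ and Laplacian matrix $\mathcal L(k)$. The link $(j,i)$ is \emph{active} at $k$ if it is an edge of $\G(k)$; otherwise $w_{ij}(k)=0$. Over an active link, node $i$ receives
\begin{equation}\label{channel}
\mu_{ji}(k)=x_j(k)+\xi_{ji}(k),
\end{equation}
where $x_j(k)$ is the estimate of node $j$. We put $\xi_{ji}(k)=0$ on inactive links. The initial estimates are deterministic.

Let $\F(k)$ be generated by the graphs, regression matrices and noises up to instant $k$, with $\F(-1)$ trivial, and let $\F^+(k-1)=\F(k-1)\vee\sigma(\G(k))$. We use the following assumptions, in which $\beta$ is a constant unknown to the nodes.

\vskip 0.2cm
\textbf{(A1)} $\E[\xi_{ji}(k)|\F^+(k-1)]=0$ and $\E[\|\xi_{ji}(k)\|^2|\F^+(k-1)]\le\beta(1+\max_l\|x_l(k)\|^2)$ a.s.

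\textbf{(A2)} (Exogenous regressors.) For all $i$ and $k$, the conditional second moment matrix of $[v_i^T(0),\dots,v_i^T(k)]^T$ given $\{H_i(t),t\ge0\}$ is at most $\beta I$ a.s.

\textbf{(A3)} (Feedback regressors.) For each $i$ there is a filtration $\{\F_i(k)\}$ such that $H_i(k)$ is $\F_i(k-1)$-measurable, $\{v_i(k),\F_i(k)\}$ is a martingale difference sequence, and $\sup_k\E[\|v_i(k)\|^\alpha|\F_i(k-1)]<\infty$ a.s. for some $\alpha>2$.

\begin{remark}
The noise model of \cite{ZLF} satisfies \textbf{(A1)}-\textbf{(A2)}. Assumption \textbf{(A1)} also admits multiplicative noise that does not vanish at consensus, a case left open there. Assumption \textbf{(A2)} admits colored noise with bounded spectral density. Assumption \textbf{(A3)} is used instead of \textbf{(A2)} for autoregressive and closed-loop systems. None of them restricts the moments of the regression matrices.
\end{remark}

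A \emph{tube} is a pair $(A,\ve)$, where the axis $A$ is an affine subspace of $\R^n$ and $\ve>0$ is the width. At instant $k$, node $i$ holds a finite $\F(k)$-measurable family $\T_i(k)$ of tubes. The largest violation of these tubes by a point $x$, after inflation by a factor $m$, is
\[
D_{i,k}(x,m)=\max_{(A,\ve)\in\T_i(k)}\big(\dist(x,A)-m\ve\big)_+ ,
\]
with $\max\emptyset=0$. This is a $1$-Lipschitz function of $x$.

Node $i$ keeps a private scalar $c_i(k)$, with $c_i(0)=1$, and uses the inflation factor $m_i(k)=\lceil c_i(k)\rceil$. Given weights $g_{ij}(k)$ that vanish on inactive links, it computes
\begin{equation}\label{alg1}
z_i(k)=x_i(k)+\sum_jg_{ij}(k)\big(\mu_{ji}(k)-x_i(k)\big),\qquad d_i(k)=D_{i,k}\big(z_i(k),m_i(k)\big).
\end{equation}
If $d_i(k)=0$, then $x_i(k+1)=z_i(k)$ and $c_i(k+1)=c_i(k)$. Otherwise, let $(A,\ve)$ attain the maximum, let $a$ be the point of $A$ nearest to $z_i(k)$, and set
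\begin{equation}\label{alg2}
x_i(k+1)=z_i(k)-d_i(k)\frac{z_i(k)-a}{\|z_i(k)-a\|},\qquad c_i(k+1)=c_i(k)+\ve\,d_i(k).
\end{equation}
Here and below, ties are broken by a fixed measurable rule.

The tubes are built from the local ridge estimates
\[
S_i(k)=I_n+\sum_{t=0}^kH_i^T(t)H_i(t),\qquad \hat x_i(k)=S_i^{-1}(k)\sum_{t=0}^kH_i^T(t)y_i(t).
\]
Let $\sigma_{i,1}(k)\ge\dots\ge\sigma_{i,n}(k)$ be the eigenvalues of $S_i(k)$, and let $P_{i,r}(k)$ be the orthogonal projection onto the span of $r$ leading eigenvectors.

\vskip 0.2cm
\textbf{(T1)} (For exogenous regressors.) The family $\T_i(k)$ has one tube for each rank $r$ with $\sigma_{i,r}(k)\ge4$. With $l=\lfloor\log_4\sigma_{i,r}(k)\rfloor$ and $\tau=\min\{t:\sigma_{i,r}(t)\ge4^l\}$, it is
\[
A=\{x:P_{i,r}(\tau)(x-\hat x_i(\tau))=0\},\qquad \ve=\ve_l\triangleq l\,2^{-l}.
\]

\textbf{(T2)} (For feedback regressors.) Tubes are added at $k=0$ and whenever $\det S_i(k)$ exceeds twice its value at the previous addition, and are never removed. For each vector $u$ of an orthonormal eigenbasis of $S_i(k)$, with eigenvalue $\sigma$, the node adds
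\[
A=\{x:u^T(x-\hat x_i(k))=0\},\qquad \ve=\sqrt{\ell_i(k)/\sigma},\qquad \ell_i(k)\triangleq1+\ln\det S_i(k).
\]

Thus a node stores at most $n$ tubes under \textbf{(T1)}, and $\mathcal O(n\ell_i(k))$ tubes under \textbf{(T2)}.

It remains to choose the weights. Let $\G_\infty$ be the random digraph of \emph{recurrent} links, namely those active infinitely often.

\begin{definition}
A deterministic schedule $0=t_1<t_2<\cdots$ is \emph{admissible} if, almost surely, for all large $p$ the union of the graphs $\G(k)$ over $I_p=[t_p,t_{p+1})$ has the same reachability relation as $\G_\infty$.
\end{definition}

\textbf{(W1)} (Conditionally balanced graphs, as in \cite{ZLF}.) Suppose that $|w_{ij}(k)|\le\rho_0$, and that $\bar w_{ij}(k)=\E[w_{ij}(k)|\F(k-1)]$ satisfies $\bar w_{ij}(k)\ge0$ and $\sum_j\bar w_{ij}(k)=\sum_j\bar w_{ji}(k)$. Take $g_{ij}(k)=b(k)w_{ij}(k)$, with deterministic gains satisfying $0\le b(k)\le1/(2N\rho_0)$ and $\sum_kb^2(k)<\infty$.

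\textbf{(W2)} (Arbitrary bidirectional graphs.) Suppose that $(j,i)$ is active whenever $(i,j)$ is. Take $g_{ij}(k)=1/(2Np)$ if $(j,i)$ is active at $k$ for the $p$-th time.

\textbf{(W3)} (Arbitrary digraphs.) Fix an admissible schedule. Take $g_{ij}(k)=1/(2Np)$ if $k$ is the first instant of $I_p$ at which $(j,i)$ is active, and $g_{ij}(k)=0$ otherwise.

\begin{remark}\label{remschedule}
Every law of $\{\G(k)\}$ has an admissible schedule. Indeed, the probability that some recurrent link is inactive throughout $[t_p,t)$ tends to zero as $t\to\infty$. Choose $t_{p+1}$ to make it at most $2^{-p}$, and apply the Borel--Cantelli lemma. Often very little knowledge of the law is needed. By the ergodic theorem, $t_p=2^p-2$ is admissible for every stationary graph sequence.
\end{remark}

Put $\Q(k)=\F(k-1)$ under \textbf{(W1)} and $\Q(k)=\F^+(k-1)$ otherwise. Let $\bar g_{ij}(k)=\E[g_{ij}(k)|\Q(k)]$, so that $\bar g=g$ under \textbf{(W2)} and \textbf{(W3)}. Let $\G_g$ be the digraph of links $(j,i)$ with $\sum_k\bar g_{ij}(k)=\infty$.

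A \emph{source component} of a digraph is a strongly connected component that no edge enters from outside. Under \textbf{(W2)} we have $\G_g=\G_\infty$. Under \textbf{(W3)} these two graphs have the same reachability relation, and hence the same source components. This is because $\G_g\subset\G_\infty$, and some digraph occurs as the union over $I_p$ for a set of indices with $\sum1/p=\infty$.

Table \ref{tab} compares the settings of the closest works.

\begin{table}[ht]
\caption{Communication models and excitation conditions for consistency.}\label{tab}
\centering
\scalebox{0.74}{
\begin{tabular}{|c|c|c|c|c|}
\hline
&\textbf{Messages}&\textbf{Links}&\textbf{Graphs}&\textbf{Excitation}\\\hline
\cite{YI}&estimates&exact&balanced, jointly connected&cooperative persistent excitation\\\hline
\cite{ZLF}&estimates&noisy&random digraphs&sample path persistent excitation\\\hline
\cite{GL}&estimates, auxiliary variables&exact&fixed, undirected&$\lambda_{\max}/\lambda_{\min}=\mathcal O(\ln^{1/3}\lambda_{\max})$\\\hline
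\cite{XZG}&estimates, matrices&exact&fixed, undirected&$\ln\lambda_{\max}=o(\lambda_{\min})$\\\hline
Theorem \ref{thm2}&estimates&noisy&arbitrary, with \textbf{(W2)} or \textbf{(W3)}&$\lambda_{\min}\to\infty$ (exogenous)\\\hline
Theorem \ref{thm4}&estimates&noisy&arbitrary, with \textbf{(W2)} or \textbf{(W3)}&$\ln\lambda_{\max}=o(\lambda_{\min})$ (feedback)\\\hline
\end{tabular}}
\end{table}

\section{Main Results}

Lemma \ref{lem1} gives the basic inequality for the projection step, from which Theorem \ref{thm1} derives convergence without any excitation. Lemma \ref{lem2} identifies the limit, and Theorems \ref{thm2} and \ref{thm3} give the necessary and sufficient condition. Theorems \ref{thm4} and \ref{thm5} treat feedback and rates. The theorems are proved in Appendix \ref{appA} and the two lemmas in Appendix \ref{appB}.

\begin{lemma}\label{lem1}
If $\dist(x,A)\le e\,\ve$ for all $(A,\ve)\in\T_i(k)$, then
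\[
\|x_i(k+1)-x\|^2\le\|z_i(k)-x\|^2-d_i^2(k)-2\big(m_i(k)-e\big)\big(c_i(k+1)-c_i(k)\big).
\]
\end{lemma}

Only two properties of the tubes matter for convergence. They are required almost surely, for every $i$.

\vskip 0.2cm
\textbf{(C1)} $\sup_k\max_{(A,\ve)\in\T_i(k)}\dist(x_0,A)/\ve<\infty$.

\textbf{(C2)} For all $x\in\R^n$ and $m\ge1$, if $\liminf_kD_{i,k}(x,m)=0$, then $D_{i,k}(x,m)=0$ for all large $k$.
\vskip 0.2cm

The supremum in \textbf{(C1)} is random, and the nodes know no bound on it.

\begin{theorem}\label{thm1}
For the algorithm (\ref{alg1})-(\ref{alg2}) with one of \textbf{(W1)}-\textbf{(W3)}, suppose that \textbf{(A1)} and \textbf{(C1)}-\textbf{(C2)} hold. Then the following statements hold almost surely.\\
(I). For each source component $U$ of $\G_g$ there is a point $x_U$ such that, for all $i\in U$, $x_i(k)\to x_U$, the factor $m_i(k)$ is eventually a constant $m_i$, and $D_{i,k}(x_U,m_i)=0$ for all large $k$.\\
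(II). If $x_U=x_0$ for every source component $U$, then $x_i(k)\to x_0$ for all $i\in\V$.
\end{theorem}

\textbf{Proof sketch.} (I) We apply Lemma \ref{lem1} with $x=x_0$. The last term can be positive only while $c_i(k)$ is below the supremum in \textbf{(C1)}, and these contributions telescope to a finite sum. Later increments of $c_i(k)$ reduce the error. This bounds the estimates and, on the source components, the inflation factors and the total weighted disagreement. (II) By \textbf{(C2)}, any cluster point eventually lies in all inflated tubes, so the projections do not move the estimates away from it. Links between nodes with different cluster values could do so, but their effect is dominated by the summable disagreement. Hence the cluster point is the limit. (III) The remaining nodes follow the source components.

\begin{lemma}\label{lem2}
Under \textbf{(A2)}, the tubes \textbf{(T1)} satisfy \textbf{(C1)}-\textbf{(C2)}. Moreover, almost surely, for all $x$ and $m\ge1$,
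\[
\liminf_{k\to\infty}D_{i,k}(x,m)=0\quad\Longrightarrow\quad\sup_k\,(x-x_0)^TS_i(k)(x-x_0)<\infty.
\]
\end{lemma}

Write $S_U(k)=\sum_{i\in U}S_i(k)$.

\begin{definition}
For a digraph $\Gamma$ on $\V$, the \emph{divergent information} condition $\D(\Gamma)$ is the event that $\lambda_{\min}(S_U(k))\to\infty$ for every source component $U$ of $\Gamma$.
\end{definition}

\begin{theorem}\label{thm2}
For the algorithm (\ref{alg1})-(\ref{alg2}) with \textbf{(T1)} and one of \textbf{(W1)}-\textbf{(W3)}, suppose that \textbf{(A1)}-\textbf{(A2)} hold. Then
\[
\lim_{k\to\infty}x_i(k)=x_0,\quad i\in\V,\qquad\text{a.s. on }\D(\G_g).
\]
Under \textbf{(W2)} or \textbf{(W3)}, this event is $\D(\G_\infty)$.
\end{theorem}

The next theorem shows that the condition cannot be weakened, and that the use of prior knowledge in \textbf{(W3)} is not an artifact of our algorithm.

\begin{theorem}\label{thm3}
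(I). Let the $v_i(k)$ be independent standard Gaussian vectors, independent of the regression matrices and graphs, whose joint law does not depend on $x_0$. Consider any measurable, possibly randomized protocol. It may send noiseless messages of any size over the active links, and all nodes may know all past and future graphs and regression matrices. Then, for Lebesgue almost every $x_0$, the probability that $\D(\G_\infty)$ fails and all estimates converge to $x_0$ is zero.

(II). Let $N=3$ and $n=1$. Consider any deterministic protocol with the messages (\ref{channel}), in which $x_i(k+1)$ is a function of the regressors, measurements and received messages of node $i$ up to instant $k$, including the senders and times of the messages. Then there exist a parameter, deterministic graphs and regressors satisfying $\D(\G_\infty)$, and independent zero-mean noises with variances at most one, such that with positive probability some estimate does not converge to the parameter.
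\end{theorem}

Theorem \ref{thm2} and Theorem \ref{thm3}(I) give the following corollary.

\begin{corollary}
In the setting of Theorem \ref{thm3}(I), run the algorithm (\ref{alg1})-(\ref{alg2}) with \textbf{(T1)} and with \textbf{(W2)} or \textbf{(W3)}, over links satisfying \textbf{(A1)}. Given any protocol, for Lebesgue almost every $x_0$, the algorithm converges to $x_0$ at all nodes almost surely on the event that the protocol does.
\end{corollary}

\begin{remark}
For conditionally balanced graphs, the hypotheses of \cite[Theorem 1]{ZLF} imply $\D(\G_g)$. Suppose that $\D(\G_g)$ fails on a component $U$. Then some $u\ne0$ satisfies $\sum_k\sum_{i\in U}\|H_i(k)u\|^2<\infty$. Under those hypotheses, removing the conditional expectations from the windowed matrices changes their sum by a convergent martingale. Testing them on the vector equal to $u$ on $U$ and to zero elsewhere then shows that the series in \cite{ZLF} is bounded above. Section IV shows that the converse implication fails.
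\end{remark}

We next allow the regressors to depend on past noises.

\begin{theorem}\label{thm4}
For the algorithm (\ref{alg1})-(\ref{alg2}) with \textbf{(T2)} and one of \textbf{(W1)}-\textbf{(W3)}, suppose that \textbf{(A1)} and \textbf{(A3)} hold. Then $x_i(k)\to x_0$ for all $i\in\V$, almost surely on the event that every source component $U$ of $\G_g$ satisfies
\begin{equation}\label{lwcond}
\limsup_{k\to\infty}\frac{\lambda_{\min}(S_U(k))}{1+\ln\lambda_{\max}(S_U(k))}=\infty.
\end{equation}
\end{theorem}

\begin{remark}
For a strongly connected $\G_g$, the cooperative excitation condition of \cite{XZG} implies (\ref{lwcond}). Thus its conclusion of strong consistency can be reached without transmitting matrices, over noisy, directed and arbitrarily intermittent links. We do not recover the convergence rate of \cite{XZG} in this generality.
\end{remark}

Finally, we quantify the convergence when the graphs are regularly connected. Let $\widehat{\mathcal L}(k)=(\mathcal L(k)+\mathcal L^T(k))/2$ and
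\[
\mathrm{Regret}(i,T)=\frac12\sum_{k=0}^T\sum_{j=1}^N\|H_j(k)(x_i(k)-x_0)\|^2 .
\]

\begin{theorem}\label{thm5}
For the algorithm (\ref{alg1})-(\ref{alg2}) with \textbf{(T1)}, \textbf{(W1)} and $b(k)=\frac{\ln(k+8)}{2N\rho_0(k+8)}$, suppose that \textbf{(A1)}-\textbf{(A2)} hold, and that\\
(i) there are an integer $h\ge1$ and a constant $\theta_1>0$ such that
\[
\lambda_2\Big(\sum_{t=ph}^{ph+h-1}\E[\widehat{\mathcal L}(t)|\F(ph-1)]\Big)\ge\theta_1\quad\text{a.s.},\quad p\ge0;
\]
(ii) there is a deterministic nondecreasing sequence $\omega(k)\to\infty$, with $8\le\omega(k)\le k+8$ and $\omega(2k)=\mathcal O(\omega(k))$, such that
\[
\liminf_{k\to\infty}\frac1{\omega(k)}\lambda_{\min}\Big(\sum_{i=1}^N\big(S_i(k)\wedge\omega(k)\big)\Big)>0\quad\text{a.s.}
\]
Then, for all $i\in\V$,
\[
\|x_i(k)-x_0\|^2=\mathcal O_{\P}\Big(\frac{\ln^2\omega(k)}{\omega(k)}\Big),\qquad
\|x_i(k)-x_0\|^2=\mathcal O\Big(\frac{\ln^4\omega(k)}{\omega(k)}\Big)\quad\text{a.s.}
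\]
If also $\omega(k)=k+8$ and $\E[\|H_j(k)\|^2|\F(k-1)]$ is bounded by a constant, then $\mathrm{Regret}(i,T)=\mathcal O_{\P}(\ln^3T)$.
\end{theorem}

\begin{remark}
The algorithm does not use $\omega(k)$. If $S_\V(k)$ has a bounded condition number, or if $S_1(k),\dots,S_N(k)$ commute, then (ii) is equivalent to $\liminf_k\lambda_{\min}(S_\V(k))/\omega(k)>0$. For comparison, centralized least squares with white noise has mean squared error of order $1/\lambda_{\min}(S_\V(k))$.

Under the assumptions of \cite[Theorem 3]{ZLF} on the graphs and regression matrices, (i) holds, and the martingale strong law gives (ii) with $\omega(k)=k+8$. That theorem bounds the expectation of $\mathrm{Regret}(i,T)$ by $\mathcal O(T^{1-\tau}\ln T)$, with $\tau<1$. Our bound is polylogarithmic, but it holds in probability and is not a bound on the expectation.
\end{remark}

\section{An Example}

Let two nodes be joined by a permanent undirected link of weight one, and let
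\[
H_1(k)=\big[\,1,\ (k+1)^{-1/4},\ 0\,\big],\qquad H_2(k)=[\,0,\ 0,\ 1\,].
\]
Neither node can identify $x_0\in\R^3$ alone. The leading $2\times2$ block of $S_1(k)$ has trace asymptotic to $k$ and determinant asymptotic to $(2-\frac{16}9)k^{3/2}$. Hence $\lambda_{\min}(S_\V(k))\sim\frac29\sqrt k$. Theorem \ref{thm5} applies with $\omega(k)=8+\sqrt k$ and gives the squared error $\mathcal O_{\P}(k^{-1/2}\ln^2k)$, against the centralized order $k^{-1/2}$. By Theorem \ref{thm2} with \textbf{(W2)}, consistency survives if the link is active only on an arbitrary infinite set of instants.

The algorithm of \cite{ZLF} does not forget its initial condition in this example. With $x_0=0$ and no noise, it reads $x(k+1)=M(k)x(k)$, where
\[
M(k)=(1-\lambda(k))I_6-b(k)\,\mathcal L\otimes I_3-a(k)\,\mathrm{diag}\big(H_1^T(k)H_1(k),H_2^T(k)H_2(k)\big).
\]
Take any nonnegative gains with $a(k),b(k)\to0$ and $\sum_k\lambda(k)<\infty$. Then $\|M(k)\|\le1$ for large $k$. The vector $u(k)=\mathbf 1\otimes[-(k+1)^{-1/4},1,0]^T$ satisfies $M(k)u(k)=(1-\lambda(k))u(k)$. Therefore, for large $k$,
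\[
\|x(k+1)-u(k+1)\|\le\|x(k)-u(k)\|+\lambda(k)\|u(k)\|+\|u(k+1)-u(k)\|.
\]
The last two terms are summable. A solution started from $u(k_0)$, with $k_0$ large, stays within distance one of $u(k)$. Since $\|u(k)\|\ge\sqrt2$, it does not converge to $x_0$.

\section{Conclusions}

For exogenous regressors, a network that exchanges only noisy estimates can learn under the same excitation condition as one that exchanges all its data without error. The condition is divergence of the information on every source component of the graph of recurrent links. It is attained by consensus with projections onto self-inflating tubes, and the same method attains the cooperative Lai--Wei condition under feedback.

Several questions remain: (i) whether the logarithmic factors in Theorem \ref{thm5} can be removed, and what the optimal rate is for general designs and rarely active links; (ii) whether Theorem \ref{thm3}(II) extends to randomized protocols; (iii) how to treat communication delays and time-varying parameters.

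\appendices
\section{Proofs of Theorems \ref{thm1}-\ref{thm5}}\label{appA}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

Let $W(k)$ be the stochastic matrix with off-diagonal entries $\bar g_{ij}(k)$. Its diagonal entries are at least $1/2$. Put
\[
\Psi(k,t)=W(k-1)\cdots W(t),\qquad\Psi(t,t)=I_N,\qquad\gamma(k)=\sum_{i,j}\E[g_{ij}^2(k)].
\]
For all three choices of weights, $\sum_k\gamma(k)<\infty$.

Let $\V_0$ be the union of the source components of $\G_g$. Under \textbf{(W1)} and \textbf{(W2)}, $W(k)$ is doubly stochastic, so an edge of $\G_g$ leaves a set of nodes if and only if one enters it. Applied to the set of nodes that reach a given node, this shows that every edge lies on a cycle, and so $\V_0=\V$. Under \textbf{(W3)}, no link entering a source component is active after some finite time. In all cases, for large $k$, the rows of $W(k)$ indexed by $\V_0$ are supported on $\V_0$.

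On a fixed sample path, call a sequence $\nu(k)\in\R^N$ \emph{negligible} if
\[
\epsilon_\nu(s)\triangleq\sup_{k\ge s'\ge s}\Big\|\sum_{t=s'}^{k-1}\Psi(k,t+1)\nu(t)\Big\|_\infty\to0,\quad s\to\infty.
\]
Negligible sequences form a vector space that contains the absolutely summable sequences. If $R(k)$ is positive and nondecreasing, then writing $R(t)$ as $R(s)$ plus its increments gives
\begin{equation}\label{abel}
\Big\|\sum_{t=s}^{k-1}\Psi(k,t+1)R(t)\nu(t)\Big\|_\infty\le\epsilon_\nu(s)R(k).
\end{equation}
In particular, if such an $R$ is bounded and $\nu$ is negligible, then $R\nu$ is negligible.

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm1}.}
Put $V_i(k)=\|x_i(k)-x_0\|^2$, $V(k)=[V_1(k),\dots,V_N(k)]^T$ and $R(k)=1+\max_{t\le k}\|V(t)\|_\infty$. Let
\[
\Delta_i(k)=z_i(k)-x_i(k),\qquad\zeta_i(k)=\Delta_i(k)-\sum_j\bar g_{ij}(k)\big(x_j(k)-x_i(k)\big).
\]
The estimates $x_i(k)$ and $R(k)$ are $\F(k-1)$-measurable. By \textbf{(A1)},
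\begin{equation}\label{mom}
\E[\zeta_i(k)|\Q(k)]=0,\qquad\E\Big[\frac{\|\Delta_i(k)\|^2+\|\zeta_i(k)\|^2}{R(k)}\Big]\le C\gamma(k).
\end{equation}
For any $x\in\R^n$, omitting the argument $k$, we have
\begin{align}
\|z_i-x\|^2={}&\|x_i-x\|^2+\sum_j\bar g_{ij}\big(\|x_j-x\|^2-\|x_i-x\|^2-\|x_i-x_j\|^2\big)\notag\\
&+2\langle x_i-x,\zeta_i\rangle+\|\Delta_i\|^2.\label{ident}
\end{align}
Define
\[
\nu_i(k)=\frac{2\langle x_i(k)-x_0,\zeta_i(k)\rangle+\|\Delta_i(k)\|^2}{R(k)}.
\]
By (\ref{mom}) and Lemma \ref{lemA1}, the following hold almost surely: $\sum_k\|\Delta_i(k)\|^2/R(k)<\infty$; $\nu$ is negligible; and $R^{-1/2}(k)\zeta_{i,a}(k)\mathbf e_i$ is negligible for each coordinate $\zeta_{i,a}$ of each $\zeta_i$. Fix a sample path on which these facts, \textbf{(C1)}-\textbf{(C2)} and Lemma \ref{lemA2} hold. The rest of the argument is deterministic.

\emph{Step 1: boundedness and summability.} Let $e$ bound the suprema in \textbf{(C1)}. Write $\delta_i(k)=c_i(k+1)-c_i(k)\ge0$, and put
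\[
r_i(k)=(2e+1)\delta_i(k)1_{\{c_i(k)<e+1\}}.
\]
Then $\sum_kr_i(k)<\infty$, because either $c_i$ stays below $e+1$ or only finitely many terms are nonzero. Since $m_i(k)\ge c_i(k)$, considering the two values of the indicator gives
\[
-2(m_i(k)-e)\delta_i(k)\le-\delta_i(k)+r_i(k).
\]
Let
\[
q_i(k)=d_i^2(k)+\delta_i(k)+\sum_j\bar g_{ij}(k)\|x_i(k)-x_j(k)\|^2.
\]
Lemma \ref{lem1} and (\ref{ident}), with $x=x_0$, yield
\begin{equation}\label{vrec}
V(k+1)\preceq W(k)V(k)-q(k)+r(k)+R(k)\nu(k).
\end{equation}
Choose $s$ with $\epsilon_\nu(s)\le1/2$. Iterating (\ref{vrec}) and using (\ref{abel}), we get, for $k\ge s$,
\begin{equation}\label{vit}
V(k)+\sum_{t=s}^{k-1}\Psi(k,t+1)q(t)\preceq\Big(C_0+\frac{R(k)}2\Big)\mathbf 1,
\end{equation}
where $C_0=\|V(s)\|_\infty+\sum_t\|r(t)\|_\infty$. Hence $R(k)\le\max\{R(s),1+C_0+R(k)/2\}$, and $R$ is bounded. It follows that $\Delta_i(k)\to0$, and that $R\nu$ and all the sequences $\zeta_{i,a}(k)\mathbf e_i$ are negligible.

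Multiplying (\ref{vit}) by $\mathbf 1^T$ and using Lemma \ref{lemA2}(I), we obtain
\begin{equation}\label{qsum}
\sum_kq_i(k)<\infty,\quad i\in\V_0.
\end{equation}
Thus, for $i\in\V_0$, $d_i(k)\to0$ and $c_i(k)$ is bounded. The nondecreasing integer sequence $m_i(k)$ is therefore eventually a constant $m_i$.

\emph{Step 2: convergence on $\V_0$.} In this step all indices lie in $\V_0$, and $k$ is so large that the rows of $W(k)$ indexed by $\V_0$ are supported on $\V_0$. Choose $k_p\to\infty$ such that $x_i(k_p)\to x_i^*$ for all $i$. For large $p$,
\[
D_{i,k_p}(x_i^*,m_i)\le d_i(k_p)+\|z_i(k_p)-x_i^*\|,
\]
and the right side tends to zero. By \textbf{(C2)}, $D_{i,k}(x_i^*,m_i)=0$ for all large $k$. Lemma \ref{lem1} with $e=m_i$ now gives
\begin{equation}\label{fejer}
\|x_i(k+1)-x_i^*\|^2\le\|z_i(k)-x_i^*\|^2-d_i^2(k)\quad\text{for all large }k.
\end{equation}

Put $E_i(k)=\|x_i(k)-x_i^*\|^2$. Let $\varrho$ be the least nonzero distance between the points $x_i^*$, with $\varrho=1$ if they all coincide. We claim that $\|E(k)\|_\infty\le\varrho^2/9$ implies
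\[
\|x_j(k)-x_i^*\|^2-\|x_i(k)-x_j(k)\|^2\le E_j(k)+3\|x_i(k)-x_j(k)\|^2 .
\]
This is clear if $x_i^*=x_j^*$. Otherwise $\|x_i(k)-x_j(k)\|\ge\varrho/3\ge\|x_i(k)-x_i^*\|$, so $\|x_j(k)-x_i^*\|\le2\|x_i(k)-x_j(k)\|$, which proves the claim.

Apply (\ref{ident}) with $x=x_i^*$, together with (\ref{fejer}). For large $k$ with $\|E(k)\|_\infty\le\varrho^2/9$, we get
\begin{equation}\label{erec}
E(k+1)\preceq W(k)E(k)+\nu^*(k),
\end{equation}
where
\[
\nu_i^*(k)=3q_i(k)+R(k)\nu_i(k)+2\langle x_0-x_i^*,\zeta_i(k)\rangle.
\]
The last term defines a linear combination of the sequences $\zeta_{i,a}(k)\mathbf e_i$, with coefficients independent of $k$. Hence $\nu^*$ is negligible by Step 1. No adaptedness of $x_i^*$ is needed here.

Given $a\in(0,\varrho^2/9]$, choose $s=k_p$ so large that (\ref{erec}) is available for $k\ge s$, $\|E(s)\|_\infty\le a/2$ and $\epsilon_{\nu^*}(s)\le a/2$. If $\|E(t)\|_\infty\le a$ for $s\le t<k$, then iterating (\ref{erec}) gives $\|E(k)\|_\infty\le a$. By induction this bound holds for all $k\ge s$. Since $a$ is arbitrary, $x_i(k)\to x_i^*$.

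If $(j,i)$ is an edge of $\G_g$, then $\sum_k\bar g_{ij}(k)=\infty$, and (\ref{qsum}) forces $x_i^*=x_j^*$. This proves (I).

\emph{Step 3: the remaining nodes.} Only \textbf{(W3)} needs attention. Suppose that $V_j(k)\to0$ for $j\in\V_0$, and let $L=\limsup_k\|V(k)\|_\infty$, which is finite by Step 1. Take $\underline k$ and $\kappa$ from Lemma \ref{lemA2}(II). Since $r+R\nu$ is negligible and $q\succeq0$, (\ref{vrec}) gives
\[
V(k)\preceq\Psi(k,\underline k)V(\underline k)+o(1)\mathbf 1.
\]
Hence $L\le(1-\kappa)L$, and $L=0$. \hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm2}.}
By Lemma \ref{lem2} and Theorem \ref{thm1}(I), the sequence $(x_U-x_0)^TS_U(k)(x_U-x_0)$ is almost surely bounded for every source component $U$. On $\D(\G_g)$ this forces $x_U=x_0$, and Theorem \ref{thm1}(II) applies. \hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm3}.}
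(I). Condition on the regression matrices, the graphs and the randomization, and suppose that $\D(\G_\infty)$ fails on the source component $U$. For a sufficiently large $B$, the sets $\{u:\|u\|=1,\ u^TS_U(k)u\le B\}$ are nonempty, compact and decreasing in $k$. Hence some unit vector $u$ satisfies
\[
\sum_k\sum_{j\in U}\|H_j(k)u\|^2<\infty.
\]
No link enters $U$ after some instant $T$. The estimates of a fixed node in $U$ are therefore functions of $Y=\{y_j(k):k\le T\text{ or }j\in U\}$.

Let $Q_x$ be the law of $Y$ when the parameter is $x$, and let $B_x$ be the event that these estimates converge to $x$. For $a\in\R$, the means of $Q_{x+au}$ and $Q_x$ differ by a square summable sequence. Two products of unit-variance Gaussian laws with this property are equivalent, by Kakutani's theorem \cite{Kakutani}. The events $B_{x+au}$, $a\in\R$, are disjoint, so all but countably many are $Q_x$-null. Thus $Q_{x+au}(B_{x+au})=0$ for all but countably many $a$. By Fubini's theorem, $Q_x(B_x)=0$ for Lebesgue almost every $x$. Integrating over the conditioned variables and applying Fubini's theorem again proves (I).

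(II). Call a node \emph{informed} if $H_i(k)\equiv1$. The other nodes have $H_i(k)\equiv0$ and $y_i(k)\equiv0$. A \emph{run} specifies the parameter, the informed nodes, the graphs, and the values of all measurements and received messages. Its \emph{cost} is the sum of the squares of the resulting noise values.

A run of finite cost has positive probability under suitable independent noises. Indeed, let a noise whose prescribed value is $e\ne0$ equal $e$ with probability $1/(1+e^2)$, and $-1/e$ otherwise. It has mean zero and variance one, and $\prod(1+e^2)^{-1}>0$. Noises with prescribed value zero are taken to vanish.

Suppose that the assertion is false. Then all estimates converge to the parameter in every run of finite cost in which each source component of $\G_\infty$ contains an informed node.

Let only node 3 be informed. There exist a finite history $\mathfrak h$ and $\epsilon>0$ such that, for the parameter $0$, every continuation of $\mathfrak h$ with additional cost at most $\epsilon$ keeps $|x_2|\le1/2$. Otherwise we could concatenate finite continuations of costs at most $2^{-m}$, each ending with $|x_2|>1/2$, and separate them by noiseless steps with all links active. This would contradict the supposition.

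We construct two continuations of $\mathfrak h$ with the same graphs, in which node 3 measures exactly $0$ and exactly $1$, respectively. Node 2 will have the same inputs in both. Stage $m\ge1$ will cost at most $\epsilon2^{-m}$ in each, and proceeds as follows.

First activate $(3,1)$ once, without noise. If node 2 received nothing further, its estimates $x_2(k)$ would stay in $[-1/2,1/2]$, by the choice of $\mathfrak h$. Let $a$ be a cluster point of this sequence. Let $x_2'(k)$ be the estimates that node 2 would produce if it were informed, always measured exactly $a$, and never received a message. Applying the supposition to three isolated informed nodes shows that $x_2'(k)\to a$. We can therefore choose future instants $k_1<k_2<\cdots$ with
\[
\sum_l\big[(x_2(k_l)-a)^2+(x_2'(k_l)-a)^2\big]\le\epsilon2^{-m-1}.
\]
Activate only $(2,1)$, at the instants $k_l$, and deliver the value $a$ each time.

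If this went on forever, then in either continuation node 1 would have the same inputs as in a run with parameter $a$, in which nodes 2 and 3 are informed, measure exactly and receive nothing. That run has finite cost, and its source components are $\{2\}$ and $\{3\}$. So $x_1(k)$ would converge to $a$ in both continuations. Stop at an instant when $(x_1(k)-a)^2\le\epsilon2^{-m-1}$ in both, activate $(1,2)$, and deliver $a$. This ends the stage.

The second continuation is a run of finite cost with parameter $1$. The links $(3,1)$ and $(1,2)$ are recurrent in it, so its only source component is $\{3\}$. Yet node 2 has the same estimates as in the first continuation, where $|x_2(k)|\le1/2$. This contradicts the supposition. \hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm4}.}
We use \cite[Lemma 1]{LW} in the following form, obtained by prefixing $n$ noiseless observations with regressors $\mathbf e_1,\dots,\mathbf e_n$. Let $\varphi(t)\in\R^n$ be predictable, and let $v(t)$ be scalar martingale differences whose conditional moments of some order $\alpha>2$ are a.s. bounded. With $M(k)=I_n+\sum_{t\le k}\varphi(t)\varphi^T(t)$,
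\[
\Big\|M^{-1/2}(k)\sum_{t\le k}\varphi(t)v(t)\Big\|^2=\mathcal O\big(1+\ln\lambda_{\max}(M(k))\big)\quad\text{a.s.}
\]
Apply this to each row of $H_i$, for which $M(k)\le S_i(k)$. Since
\begin{equation}\label{lserr}
\hat x_i(k)-x_0=S_i^{-1}(k)\Big(\sum_{t\le k}H_i^T(t)v_i(t)-x_0\Big),
\end{equation}
we get $(\hat x_i(k)-x_0)^TS_i(k)(\hat x_i(k)-x_0)\le e^2\ell_i(k)$ for all $i$ and $k$, with a finite random $e$. This gives \textbf{(C1)}. Condition \textbf{(C2)} holds because $D_{i,k}(x,m)$ is nondecreasing in $k$.

Let $U$ be a source component and $i\in U$. By Theorem \ref{thm1}(I), $\dist(x_U,A)\le m_i\ve$ for every tube ever added by node $i$, while $\dist(x_0,A)\le e\ve$. Summing over the $n$ tubes added at an instant $\tau$, we obtain
\[
(x_U-x_0)^TS_i(\tau)(x_U-x_0)\le n(m_i+e)^2\ell_i(\tau).
\]
If $\tau$ is the last addition up to instant $k$, then $S_i(k)\ge S_i(\tau)$ and $\det S_i(k)\le2\det S_i(\tau)$, which imply $S_i(k)\le2S_i(\tau)$. Summing over $i\in U$ gives
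\[
\lambda_{\min}(S_U(k))\|x_U-x_0\|^2=\mathcal O\big(1+\ln\lambda_{\max}(S_U(k))\big).
\]
By (\ref{lwcond}), $x_U=x_0$, and Theorem \ref{thm1}(II) applies. \hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm5}.}
Put $\eta(k)=\ln^2\omega(k)/\omega(k)$. This sequence is nonincreasing, and
\begin{equation}\label{eta}
\eta(k)=\mathcal O(\eta(2k)),\qquad b(k)+\sum_{t\ge k}b^2(t)=\mathcal O(\eta(k)).
\end{equation}
For $X=(X_1,\dots,X_N)\in\R^{Nn}$ with average $\bar X$, let $J(X)=\sum_i\|X_i-\bar X\|^2$. By balance and (i), every $\F(ph-1)$-measurable $X$ satisfies
\begin{equation}\label{conn}
\E\Big[\sum_{t=ph}^{ph+h-1}\sum_{i,j}\bar w_{ij}(t)\|X_i-X_j\|^2\,\Big|\,\F(ph-1)\Big]\ge2\theta_1J(X).
\end{equation}
In particular, the total $\bar w$-weight crossing a given cut during a window is bounded, and its conditional mean is bounded away from zero. Since $\sum_kb(k)=\infty$ and $\sum_kb^2(k)<\infty$, the martingale convergence theorem shows that an edge of $\G_g$ crosses every cut a.s. As every edge lies on a cycle, $\G_g$ is strongly connected. By (ii) and Theorem \ref{thm2}, all estimates converge to $x_0$ a.s.

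\emph{Step 1: two pathwise inequalities.} Let $\tilde x(k)$, $\tilde z(k)$ and $d(k)$ stack the quantities $x_i(k)-x_0$, $z_i(k)-x_0$ and $d_i(k)$. We claim that, almost surely, for some $M$ and all large $k$,
\begin{align}
\|\tilde x(k+1)\|^2+\|d(k)\|^2&\le\|\tilde z(k)\|^2,\label{pa}\\
\|\tilde x(k+1)\|^2&\le M\big(J(\tilde x(k+1))+\|d(k)\|^2+\eta(k)\big).\label{pb}
\end{align}
The first is (\ref{fejer}). For the second, take the projections $\Pi_i$ of Lemma \ref{lemA3}, and let $\ve^{(i)}$ be the widths of their tubes, with $\ve^{(i)}=0$ if $\Pi_i=0$. By Theorem \ref{thm1}(I), $x_0$ lies in all inflated tubes for large $k$. Therefore
\[
\|\Pi_i(x_i(k+1)-x_0)\|\le2d_i(k)+2m_i\ve^{(i)}.
\]
Let $u$ be the average of the errors $x_i(k+1)-x_0$. Lemma \ref{lemA3} gives
\[
\|u\|^2\le C\sum_i\|\Pi_iu\|^2\le C\big(J(\tilde x(k+1))+\|d(k)\|^2+\eta(k)\big).
\]
Since $\|\tilde x(k+1)\|^2=N\|u\|^2+J(\tilde x(k+1))$, (\ref{pb}) follows.

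\emph{Step 2: localization.} Fix deterministic $k_1$ and $M$. For $k\ge k_1$, let $\chi(k)$ be the indicator that $\|\tilde x(k_1)\|\le M$ and that (\ref{pa})-(\ref{pb}) hold at the instants $k_1,\dots,k-1$. It is $\F(k-1)$-measurable. By choosing first $k_1$ and then $M$, we can make $\P\{\chi(k)=1\text{ for all }k\ge k_1\}$ arbitrarily close to one. It thus suffices to prove the bounds for $X(k)=\chi(k)\tilde x(k)$. The constants below are deterministic and may depend on $k_1$ and $M$.

Put $Y(k)=\chi(k)\tilde z(k)$ and $f(k)=\|X(k+1)-Y(k)\|^2$. For all $k\ge k_1$,
\begin{equation}\label{killed}
\|X(k+1)\|^2+f(k)\le\|Y(k)\|^2,\qquad\|X(k+1)\|^2\le M\big(J(X(k+1))+f(k)+\eta(k)\big).
\end{equation}
These are (\ref{pa})-(\ref{pb}) if $\chi(k+1)=1$, and they are trivial otherwise. Let
\[
\phi(k)=\E\|X(k)\|^2,\qquad K(k)=\E\sum_{i,j}\bar w_{ij}(k)\|X_i(k)-X_j(k)\|^2.
\]
By \textbf{(A1)}, $\E\|Y(k)-X(k)\|^2\le Cb^2(k)(1+\phi(k))$. Summing (\ref{ident}) over $i$ with $x=x_0$, and using balance and (\ref{killed}), we get
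\begin{equation}\label{onestep}
\phi(k+1)+\E f(k)+b(k)K(k)\le\phi(k)+Cb^2(k)(1+\phi(k)).
\end{equation}
Hence $\phi$ is bounded, and
\begin{equation}\label{incr}
\E\|X(k+1)-X(k)\|^2\le2\E f(k)+Cb^2(k).
\end{equation}

\emph{Step 3: contraction.} Let $k=ph\ge k_1$ and $\Sigma_p=\sum_{t=k}^{k+h-1}(K(t)+\E f(t))$. Apply (\ref{conn}) to $X(k)$, and use (\ref{incr}) and $0\le\bar w_{ij}\le\rho_0$ to replace $X(k)$ by $X(t)$. This gives $\E J(X(k))\le C(\Sigma_p+b^2(k))$. The second inequality of (\ref{killed}) and (\ref{incr}) then give
\[
\phi(k)\le C\big(\Sigma_p+\eta(k)\big).
\]
Summing (\ref{onestep}) over the window, we obtain
\[
\phi(k+h)\le\phi(k)-cb(k)\Sigma_p+Cb^2(k)\le(1-cb(k))\phi(k)+Cb(k)\eta(k).
\]
Iterate this from window $\lfloor p/2\rfloor$ to window $p$. The sum of the gains over these windows tends to infinity with $p$. By (\ref{eta}), the ratio $\pi_p=\phi(ph)/\eta(ph)$ therefore satisfies $\pi_p\le\frac12\pi_{\lfloor p/2\rfloor}+C$ for large $p$, and is bounded. Together with (\ref{onestep}), this shows that $\phi(k)=\mathcal O(\eta(k))$, which proves the bound in probability.

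The derivation of (\ref{onestep}) also gives
\[
\E[\|X(k+1)\|^2|\F(k-1)]\le\|X(k)\|^2+Cb^2(k)(1+\|X(k)\|^2).
\]
By optional stopping and (\ref{eta}), $\P\{\sup_{t\ge k}\|X(t)\|^2>a\}\le C\eta(k)/a$. Take for $k$ the first instant with $\omega(k)\ge2^j$, and take $a=j^42^{-j}$. These probabilities are $\mathcal O(j^{-2})$, and the Borel--Cantelli lemma proves the almost sure bound.

Finally, under the additional hypotheses,
\[
\E\sum_{k=k_1}^T\sum_j\|H_j(k)X_i(k)\|^2\le C\sum_{k=k_1}^T\phi(k)=\mathcal O(\ln^3T),
\]
which proves the regret bound. \hfill$\square$

\section{Proofs of Lemmas \ref{lem1}-\ref{lem2}}\label{appB}
\setcounter{equation}{0}
\def\theequation{B.\arabic{equation}}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
Omit $i$ and $k$, and write $x^+=x_i(k+1)$. The case $d=0$ is trivial. Otherwise let $u=(z-a)/\|z-a\|$, so that $x^+=z-du=a+m\ve u$. Since $u$ is a unit normal to $A$, we have $\langle u,x-a\rangle\le\dist(x,A)\le e\ve$. Hence
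\[
\|z-x\|^2=\|x^+-x\|^2+d^2+2d\langle u,x^+-x\rangle\ge\|x^+-x\|^2+d^2+2(m-e)\ve d,
\]
and $\ve d$ is the increment of $c_i$. \hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Lemma \ref{lem2}.}
Omit $i$. For $1\le r\le n$ and $l\ge1$, let $\tau$ be the first instant with $\sigma_r(\tau)\ge4^l$. If $\tau<\infty$, put
\[
\Pi_{r,l}=P_r(\tau),\qquad\hat x_{r,l}=\hat x(\tau),\qquad e_{r,l}=\|\Pi_{r,l}(\hat x_{r,l}-x_0)\|/\ve_l,
\]
and put $e_{r,l}=0$ otherwise. The distance from $x$ to the corresponding axis is $\|\Pi_{r,l}(x-\hat x_{r,l})\|$.

Both $\tau$ and $\Pi_{r,l}$ depend only on the regression matrices. Given these, the second moment matrix of $\sum_{t\le\tau}H^T(t)v(t)$ is at most $\beta S(\tau)$, by \textbf{(A2)}. The projection $\Pi_{r,l}$ commutes with $S(\tau)$, and $\Pi_{r,l}S^{-1}(\tau)\le4^{-l}I_n$. So (\ref{lserr}) gives
\[
\E[e_{r,l}^2]\le2(n\beta+\|x_0\|^2)/l^2.
\]
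Thus $\sum_le_{r,l}^2<\infty$ a.s., and in particular $e_{r,l}\to0$ as $l\to\infty$. This proves \textbf{(C1)}.

Fix such a sample path. Let $\mathcal K=\{u:\sup_ku^TS(k)u<\infty\}$. This is a subspace, and by taking a basis we find $B$ such that $u^TS(k)u\le B\|u\|^2$ for all $u\in\mathcal K$ and all $k$. Put $r_*=n-\dim\mathcal K$. On the unit sphere of $\mathcal K^\perp$, the continuous functions $u^TS(k)u$ increase to infinity, and the divergence is uniform by compactness. By the Courant--Fischer theorem, $\sigma_r(k)\to\infty$ for $r\le r_*$, and $\sigma_r(k)\le B$ for $r>r_*$. Hence the level $l$ of a tube of rank $r\le r_*$ tends to infinity, while a tube of rank $r>r_*$ is eventually constant or absent. Moreover, $S(\tau)\ge4^l\Pi_{r,l}$ gives
\begin{equation}\label{ker}
\|\Pi_{r,l}u\|\le\sqrt B\,2^{-l}\|u\|,\quad u\in\mathcal K.
\end{equation}

Suppose that $\liminf_kD_k(x,m)=0$. We first show that $x-x_0\in\mathcal K$, which is trivial if $r_*=0$. Otherwise, $\Pi_{r_*,l}(x-x_0)\to0$ along a sequence of levels $l\to\infty$. Let $\Pi$ be a cluster point of these projections. It is an orthogonal projection of rank $r_*$ that annihilates $x-x_0$. By (\ref{ker}) it also annihilates $\mathcal K$, so its kernel equals $\mathcal K$. Thus $x-x_0\in\mathcal K$, which is the last assertion of the lemma.

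For $r\le r_*$, (\ref{ker}) now gives
\[
\frac{\|\Pi_{r,l}(x-\hat x_{r,l})\|}{\ve_l}\le\frac{\sqrt B\,\|x-x_0\|}l+e_{r,l}\to0,\quad l\to\infty.
\]
Since $m\ge1$, these tubes are eventually not violated by $x$. For $r>r_*$, the violation is eventually constant and has limit inferior zero, so it eventually vanishes. This proves \textbf{(C2)}. \hfill$\square$

\section{Key Lemmas}
\setcounter{lemma}{0}
\def\thelemma{C.\arabic{lemma}}

\begin{lemma}\label{lemA1}
Let $\nu(k)\in\R^N$ be $\F(k)$-measurable, with $\E[\nu(k)|\Q(k)]=0$ and $\E\|\nu(k)\|^2\le C\gamma(k)$. Under each of \textbf{(W1)}-\textbf{(W3)}, $\nu$ is almost surely negligible.
\end{lemma}

\begin{proof}
Note that $\F(k-1)\subset\Q(k)\subset\F(k)$. Put $N_s(k)=\sum_{t=s}^{k-1}\Psi(k,t+1)\nu(t)$.

Under \textbf{(W1)} or \textbf{(W2)}, $W(k)$ is $\Q(k)$-measurable and doubly stochastic, so $\|W(k)\|\le1$ and
\[
\E[\|N_s(k+1)\|^2|\Q(k)]\le\|N_s(k)\|^2+\E[\|\nu(k)\|^2|\Q(k)].
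\]
Optional stopping gives $\P\{\sup_k\|N_s(k)\|>a\}\le Ca^{-2}\sum_{t\ge s}\gamma(t)$. For $s'\ge s$, we have $N_{s'}(k)=N_s(k)-\Psi(k,s')N_s(s')$. Thus $\epsilon_\nu(s)\le2\sup_k\|N_s(k)\|$, which tends to zero in probability. Since $\epsilon_\nu(s)$ is nonincreasing, it tends to zero a.s.

Under \textbf{(W3)}, the tail $Z(t)=\sum_{s\ge t}\nu(s)$ is well defined and tends to zero a.s. We have
\[
\sum_{k\in I_p}\gamma(k)\le p^{-2},\qquad\sum_{k\in I_p}\|I_N-W(k)\|_\infty\le N/p.
\]
By Doob's inequality, $\E\sup_{t\ge t_p}\|Z(t)\|^2\le C/p$. Hence
\[
\E\sum_t\|I_N-W(t)\|_\infty\|Z(t)\|\le C\sum_pp^{-3/2}<\infty.
\]
The conclusion follows from summation by parts:
\[
N_s(k)=\Psi(k,s)Z(s)-Z(k)+\sum_{t=s}^{k-1}\Psi(k,t+1)(I_N-W(t))Z(t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemA2}
There is $\kappa>0$ such that the following hold almost surely.\\
(I). Under each of \textbf{(W1)}-\textbf{(W3)}, $\mathbf 1^T\Psi(k,t)\mathbf e_j\ge\kappa$ for all $j\in\V_0$, all large $t$ and all $k\ge t$.\\
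(II). Under \textbf{(W3)}, there are instants $\underline k\le k$ with $\underline k\to\infty$, such that $\sum_{j\in\V_0}\Psi_{ij}(k,\underline k)\ge\kappa$ for all $i\in\V$ and all large $k$.
\end{lemma}

\begin{proof}
Under \textbf{(W1)} and \textbf{(W2)}, all column sums equal one. Assume \textbf{(W3)}, and call the union of the windows $I_p$, $2^q\le p<2^{q+1}$, the $q$-th \emph{block}. The sum of $1/p$ over a block lies in $[1/2,1]$.

Let $G(k)=[g_{ij}(k)]$ and $a(k)=\max_i\sum_jg_{ij}(k)\le1/2$. Then
\[
W(k)\succeq(1-a(k))(I_N+G(k))\succeq4^{-a(k)}(I_N+G(k)),
\]
and the sum of $a(k)$ over a block is at most $N/2$. Hence the product of the $W(k)$ over any interval within a block is entrywise at least $2^{-N}(I_N+\sum_kG(k))$, the sum being over that interval.

In each block, some digraph $\Gamma$ is the union graph of windows whose values $1/p$ add up to at least $2^{-N^2-1}$. The product over the whole block is therefore entrywise at least $\kappa_0(I_N+A_\Gamma)$, where $A_\Gamma$ is the zero-one adjacency matrix of $\Gamma$ and $\kappa_0>0$ depends only on $N$. For late blocks, $\Gamma$ has the reachability relation of $\G_\infty$. Starting from a node $j$ and using at most one edge of $\Gamma$ per block, the set of nodes reached grows in every block until it contains all nodes reachable from $j$. So the product over $N$ consecutive late blocks has $(i,j)$ entry at least $\kappa_0^N$ whenever $i=j$ or $j$ reaches $i$.

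For (II), let $\underline k$ be the start of the $N$-th block before the one containing $k$. Every node is reachable from $\V_0$, so the sum in (II) is at least $2^{-N}\kappa_0^N$.

For (I), let $j$ belong to the source component $U$, and let $t'$ be the right endpoint of the $N$-th block after the one containing $t$. For $t\le k\le t'$, we have $\Psi_{jj}(k,t)\ge2^{-N(N+1)}$. Also $\min_{i\in U}\Psi_{ij}(t',t)\ge2^{-N}\kappa_0^N$. For large $t$ no link enters $U$, so $\min_{i\in U}\Psi_{ij}(k,t)$ is nondecreasing in $k$. This covers $k>t'$.
\end{proof}

\begin{lemma}\label{lemA3}
Consider the tubes \textbf{(T1)} on a sample path satisfying condition (ii) of Theorem \ref{thm5}. There are $c,C>0$ such that, for all large $k$, one can choose $\Pi_1,\dots,\Pi_N$ with $\sum_i\Pi_i\ge cI_n$, where each $\Pi_i$ is either zero or the projection defining a tube in $\T_i(k)$ of squared width at most $C\ln^2\omega(k)/\omega(k)$.
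\end{lemma}

\begin{proof}
Omit $k$. There is $\theta\in(0,1]$ such that $\sum_i(S_i\wedge\omega)\ge\theta\omega I_n$ for all large $k$. Put $a=\theta\omega/(2N)$ and $\rho=\theta/(32N)$.

Fix $i$. One of the $n+1$ intervals $[\rho^{j+1}a,\rho^ja)$, $0\le j\le n$, contains no eigenvalue of $S_i$. For this $j$, let $r$ be the number of eigenvalues that are at least $\rho^ja$, and let $P_i=P_{i,r}(k)$, with $P_i=0$ if $r=0$. Then $S_i\wedge\omega\le\omega P_i+aI_n$. Summing over $i$ gives $\sum_iP_i\ge(\theta/2)I_n$.

If $r=0$, put $\Pi_i=0$. Otherwise $\sigma_{i,r}\ge\rho^na\ge4$ for large $k$, and we let $\Pi_i$ be the projection of the tube of rank $r$. Its level satisfies $4^l>\sigma_{i,r}/4\ge\rho^na/4$. Since $\ve_l$ is nonincreasing in $l$, the bound on the width follows.

If $r\in\{0,n\}$, then $\Pi_i=P_i$. Otherwise we use $S_i\ge4^l\Pi_i$, and the identity $\|\Pi-P\|=\|\Pi(I_n-P)\|$ for orthogonal projections of equal rank, to get
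\[
\|\Pi_i-P_i\|^2\le4^{-l}\|(I_n-P_i)S_i(I_n-P_i)\|\le\frac{4\sigma_{i,r+1}}{\sigma_{i,r}}\le4\rho.
\]
For every $u\in\R^n$, it follows that
\[
\frac\theta2\|u\|^2\le\sum_i\|P_iu\|^2\le2\sum_i\|\Pi_iu\|^2+8N\rho\|u\|^2.
\]
Since $8N\rho=\theta/4$, we conclude that $\sum_i\Pi_i\ge(\theta/8)I_n$.
\end{proof}

\end{document}
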